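# Annealed Local Search Finds Polarized Communities at the Planted Clique Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In polarized community discovery, a few mutually hostile groups must be found in a signed network whose other vertices are neutral. Aronsson and Chehreghani proposed a single-vertex local search for this task, with a quadratic penalty on cluster sizes. It recovers planted communities well in experiments, but is only known to reach a local optimum. We study when it finds the planted solution in the standard benchmark model, for any fixed number of communities and any fixed noise level in $(0,2/3)$. We prove that, with a simple schedule for the penalty, local search from a uniformly random start classifies all $n$ vertices correctly in $O(n\log n)$ steps, provided the communities have size at least $\sqrt n\,\mathrm{polylog}\,n$. The exponent $1/2$ is optimal under the planted clique conjecture. The schedule matters: with any fixed penalty, the algorithm fails on this time scale for communities smaller than $n^{2/3}/\mathrm{polylog}\,n$.

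## 1 Introduction

A signed network records whether each relationship is friendly or hostile. *Polarized community discovery* (PCD) asks for $k$ groups that are friendly inside and hostile to each other, and allows all remaining vertices to stay neutral [4, 22]. The groups may be a very small part of the network. Aronsson and Chehreghani [2] introduced a penalized objective for PCD and a local search algorithm, LSPCD, which starts from a random assignment and repeatedly moves a random vertex to its best position. They bound its rate of convergence to a local optimum. Their experiments show something stronger: it finds planted communities at noise levels where the baselines fail. To our knowledge, no theorem says when this happens.

Spectral methods find planted dense subgraphs of size about $\sqrt n$ [1], and smaller ones are conjectured to be hard to find. Whether local algorithms reach this scale has been studied since Jerrum [12]. The Metropolis process on cliques misses even cliques of size $n^{0.99}$ [7]. Gheissari, Jagannath and Xu [10] reach size $\sqrt n$ by a penalized descent from the full vertex set, which exploits the larger degrees of clique vertices. In PCD, friendly and hostile edges can cancel, so this help may be absent.

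The closest result for signed signals is due to Lovig, Sheehan, Tsirkas and Zadik [16]. For Gaussian tensors with a signed spike on at least $\sqrt n$ coordinates, they reach the conjectured threshold by an unpenalized local search followed by a penalized one. We use the same two-stage idea. Their result needs odd tensor order at least three, random acceptance thresholds and a warm start computed from the data. They leave even orders, including matrices, open unless a warm start is supplied [16, Remark 1.1]. Other guarantees for local dynamics concern communities of linear size or dense spikes [6, 8, 9, 13, 14]. With $k\ge3$ there is a further obstacle, since local moves can be trapped by merging two communities [3].

Our contributions are the following.

(i) With a penalty schedule that uses neither the noise level nor the community size $\ell$, LSPCD exactly recovers all communities and the neutral set when $\ell\ge\sqrt n\,\mathrm{polylog}\,n$ (Thm. 1). The random start and the greedy moves of [2] are unchanged. To our knowledge, this is the first guarantee at this scale for local search with neither degree information nor a warm start.

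(ii) No fixed penalty achieves this. Every fixed penalty fails within $O(n\log n)$ steps when $\ell\le n^{2/3}/\mathrm{polylog}\,n$. A constant penalty, as used in the synthetic experiments of [2], fails permanently even for almost linear $\ell$ (Thm. 2 and Cor. 1).

(iii) We develop two tools for the analysis. One shows that reusing the same edges cannot erase the small bias of the random start (Lemma 3). The other shows that the limiting dynamics almost never merges or splits communities (Lemma 4).

## 2 Problem Formulation

**Notation.** Let $V=[n]$ and $L=\log n$. The adjacency matrix $A\in\{-1,0,1\}^{n\times n}$ is symmetric with zero diagonal. A clustering is a map $x:V\to\{0,\dots,k\}$, with clusters $S_m=x^{-1}(m)$ for $m\in[k]$. Position $0$ is neutral, and $\nu(x)$ counts the non-neutral vertices. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $e_0=0$. The projection $\Pi$ subtracts from a vector the mean of its coordinates, and acts on matrices row by row. For a $k\times k$ matrix $Z$, we obtain $Z^+$ by subtracting the average row from each row, and set $Z^-=Z-Z^+$. Norms are Euclidean. Positive constants $c,C$ may depend on $k$ and the noise level. "W.h.p." means with probability $1-o(1)$.

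### 2.1 Polarized Community Discovery

The objective of [2], with their default weight $1/(k-1)$ on inter-cluster edges, is
$$f_\beta(x)=\sum_{m\in[k]}\sum_{i,j\in S_m}A_{ij}-\frac1{k-1}\sum_{m\ne m'\in[k]}\ \sum_{i\in S_m,\,j\in S_{m'}}A_{ij}-\beta\sum_{m\in[k]}|S_m|^2 .$$
The *field* of vertex $i$ is $h_i=\sum_jA_{ij}e_{x(j)}$. Placing $i$ in $S_m$ instead of leaving it neutral changes the objective by the *gain*
$$G_{i,m}=\frac{2k}{k-1}(\Pi h_i)_m-\beta\big(2|S_m\setminus\{i\}|+1\big),\qquad G_{i,0}=0. \tag{1}$$

### 2.2 The Planted Model

We use the modified signed stochastic block model (m-SSBM) of [4, 22], which is the benchmark in [2]. Fix $k\ge2$ and $\eta\in(0,2/3)$. There are disjoint communities $V_1,\dots,V_k$ of size $\ell$. Their union $P$ is the set of *planted* vertices, and $V_0=V\setminus P$. The entries above the diagonal are independent:

- Inside a community, $A_{ij}$ is $+1,-1,0$ with probabilities $1-\eta,\ \eta/2,\ \eta/2$.
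- Between two communities, the roles of $+1$ and $-1$ are exchanged.
- If $i$ or $j$ is in $V_0$, each of $\pm1$ has probability $\min(\eta,1/2)$.

The means are $\mu$, $-\mu$ and $0$, where $\mu=1-3\eta/2>0$. Write $\sigma_1^2$ for the variance in the first two cases, $\sigma_0^2$ for that in the third, and $\hat A=A-\mathbb EA$. A clustering is *planted* if its clusters are $V_1,\dots,V_k$ in some order.

For $k=2$ and $\eta=2/5$, all vertices have the same expected degree, and all expected signed degrees are $O(1)$.

## 3 Algorithms

We first describe the penalty schedule, then analyze recovery, and finally turn to fixed penalties. The proofs are collected in Appendix A.

### 3.1 Local Search with a Penalty Schedule

> **Algorithm 1** (LSPCD with penalties $\beta_t$)
> 1. Choose $x_0(i)\in\{0,\dots,k\}$ uniformly and independently for all $i$.
> 2. For $t=1,2,\dots$, visit a uniformly random vertex and move it to a position of largest gain in Eq. 1, with $\beta=\beta_t$. Call the result $x_t$.

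In a tie, the vertex stays if its position is optimal, and otherwise takes the smallest optimal index. The algorithm of [2] has $\beta_t\equiv\beta$. The *annealed* schedule is
$$\beta_t=0\quad(t\le n),\qquad \beta_t=\frac{\sqrt n\,L}{\max(1,\nu(x_{t-1}))}\quad(t>n). \tag{2}$$

### 3.2 Recovery Analysis

**Theorem 1.** *Let $\sqrt n\,L^{30}\le\ell\le n/k$, and run Alg. 1 with the schedule in Eq. 2. W.h.p. it reaches a planted clustering within $3nL$ steps and never leaves it. It makes at most $2n$ moves.*

With the implementation in [2], the running time is therefore $O(n^2)$, which is linear in the size of the input. The planted clique conjecture states that cliques of size $n^{1/2-\Omega(1)}$ planted in $G(n,1/2)$ cannot be found in polynomial time. Under it, a standard reduction shows that the exponent $1/2$ in Thm. 1 cannot be lowered.

**Proposition 1.** *Let $k=2$ and $\eta=2/5$. If a polynomial-time algorithm finds a planted clustering w.h.p., then a polynomial-time algorithm w.h.p. finds a $2\ell$-clique in $G(n,1/2)$ with a planted $2\ell$-clique.*

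The outcome of the run is decided in a short initial window. Set
$$\lambda=\ell/\sqrt n,\qquad T=\lceil nL^2/\lambda\rceil,\qquad \tau=T/n,\qquad\text{so that }\tau\ell\sim L^2\sqrt n.$$
Let $U$ be the set of vertices visited in the first $T$ steps, and let $R=V\setminus U$. Lemmas 1–3 assume the setting of Thm. 1.

When $\beta=0$, a vertex moves to the largest coordinate of its field if that coordinate is unique. Call a visit *critical* if two coordinates of the field differ by at most $2$. Critical visits are rare, which keeps the dependence between the clustering and the noise weak.

**Lemma 1.** *The following hold w.h.p.*

*(a) There are at most $\sqrt{nL}$ critical visits in the first $n$ steps. There are at most $\sqrt{TL}$ in the first $T$ steps, and at most $L^3$ of the latter are to planted vertices.*

*(b) For all $i\in V$ and $t\le T$,*
$$\Big|\sum_{j\in U}\hat A_{ij}e_{x_t(j)}\Big|\le C\sqrt{TL},\qquad \Big|\sum_{j\in U\cap P}\hat A_{ij}e_{x_t(j)}\Big|\le C\sqrt{\tau\ell L}.$$

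*(c) Fix at most $n^2$ sets $S\subseteq V$, each a function of the communities, the visit sequence and $x_0,\dots,x_n$. Then $|\sum_{j\in S}\hat A_{ij}|\le C\sqrt{nL}$ for all of them and all $i$.*

Let $N(t)$ be the matrix with rows $N_a(t)=\sum_{i\in V_a}e_{x_t(i)}$ for $a\in[k]$, and let $J=2I-\mathbf 1\mathbf 1^\top$. For $i\in V_a$, the matrix $\mathbb EA$ contributes $\mu(JN)_a+O(1)$ to the field. We rescale by
$$\sigma^2=\frac{\sigma_0^2|R\cap V_0|+\sigma_1^2|R\cap P|}{k+1}\asymp n,\qquad z(t)=\frac\mu\sigma\Pi N(t),\qquad \theta(t)=\frac{\mu\ell}\sigma\big(1-(1-1/n)^t\big),$$
and also regard $z$ as a step function of $\theta$. Note that $\theta(T)\asymp L^2$. For a standard Gaussian $g\in\mathbb R^k$, let
$$\Psi(u)=\mathbb E\max_m(u_m+g_m),\qquad \Phi(u)=\nabla\Psi(u)=\mathbb E\,e_{\arg\max(u+g)}.$$
The function $\Psi$ is smooth and convex, with bounded derivatives. Applying $\Phi$ to each row, define $F(z)=\Pi\Phi(Jz)$.

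For $i\in U\cap P$, take its field at its first visit and delete the contribution of $U\cap V_0$. Let $w_i$ be the smallest index maximizing what remains. Put $D_i(t)=e_{x_t(i)}-e_{w_i}$ if $i$ has been visited by step $t$, and $D_i(t)=0$ otherwise. Let $X(t)$ have rows $X_a(t)=\sum_{i\in V_a}D_i(t)$. Thus $X$ collects the effects of repeated visits and of the visited neutral vertices.

**Lemma 2.** *W.h.p., for all $t\le T$, at most $b=L^4\sqrt{n/\lambda}$ of the vectors $D_i(t)$ are nonzero, and*
$$z(t)=z(0)+\int_0^{\theta(t)}F(z)\,d\theta+\frac\mu\sigma\Pi X(t)+O(L^4n^{-1/4}).$$

As in earlier work on planted bisections [6, 8, 13], the drift amplifies the fluctuations of the random start. These involve only about $\sqrt\ell$ vertices. Near the threshold, $b$ is almost the square of that number, so we need cancellation in $X$. We obtain it by a likelihood-ratio argument, in the spirit of the query lower bounds of Simchowitz, El Alaoui and Recht [19].

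**Lemma 3.** *Let $\kappa=L^5\lambda^{-1/4}$. W.h.p., for all $1\le t\le T$,*
$$|X^+(t)|\le C\kappa\Big(\sqrt{\ell L}+\sqrt n\,\max_{s<t}|z^+(s)|\Big).$$

It remains to understand the equation $z'=F(z)$ on the space $\mathcal Z$ of matrices with zero row sums. Call a point *good* if, along the solution starting there, $\Phi(Jz)$ converges to a permutation matrix. Best-response dynamics in regular potential games converges to a pure equilibrium from almost every point [21]. Our system is degenerate, and for $\ell=o(n)$ the run leaves the origin along a manifold of measure zero, so we need a different statement.

Let $\mathcal Z^+\subset\mathcal Z$ be the subspace with zero column sums, of dimension $d=(k-1)^2$. Define
$$Q(Z)=\langle Z,JZ\rangle=2|Z^+|^2-(k-2)|Z^-|^2.$$
A smooth map $\Gamma:\mathcal Z^+\to\mathcal Z$ is *spacelike* if $Q(\Gamma(y)-\Gamma(\tilde y))>0$ for $y\ne\tilde y$ and $Q(D\Gamma(y)w)>0$ for $w\ne0$.

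**Lemma 4.** *If $\Gamma$ is spacelike, then $\Gamma(y)$ is good for almost every $y$.*

### 3.3 Limits of a Fixed Penalty

A small penalty cannot expel the neutral vertices. A large one empties the clusters before the communities emerge.

**Theorem 2.** *Let $\sqrt n\le\ell\le n/(2k)$ and $\beta_t\equiv\beta$, where $\beta$ may depend on $n$.*

*(a) If $\beta\le\ell^{-1/2}$ or $\beta\ge3$, then w.h.p. no planted clustering is a local maximum of $f_\beta$.*

*(b) Suppose $\ell^{-1/2}\le\beta\le3$, $H\ge L$ and $\ell H^2L^6\le\beta n$. Let $t_0$ be the first time at which only $\lceil L^2/\beta^2\rceil$ vertices are unvisited. W.h.p. every visit up to $t_0$ leaves the visited vertex neutral, and during the next $Hn$ steps at most $1/(\beta L^2)$ planted vertices are ever non-neutral. Moreover, w.h.p. $x_t$ is not planted for any $t\le Hn$.*

**Corollary 1.** *(a) If $\sqrt n\le\ell\le n^{2/3}/L^6$, then for every choice of fixed penalty, w.h.p. Alg. 1 has not converged to a planted clustering after $n^{3/2}\ell^{-3/4}L^{-3}\ge nL^{3/2}$ steps.*

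*(b) If $\beta\in(0,3)$ is a rational constant and $\sqrt n\le\ell\le n/L^{19}$, then w.h.p. Alg. 1 converges to a clustering in which every planted vertex is neutral.*

Part (b) covers the value $\beta=0.4$ used in [2]. It parallels the failure of descent from the empty set proved in [10].

## 4 Conclusion

Greedy single-vertex moves from a random start recover polarized communities down to the planted clique scale, up to logarithmic factors, provided the size penalty is introduced gradually. Every fixed penalty is polynomially worse on the same time scale.

Our results are asymptotic, and concern dense networks with a fixed number of equal communities. We did not optimize the logarithmic factors. We also have not shown that some fixed penalty succeeds near $\ell=n^{2/3}$, or that a vanishing fixed penalty fails beyond the time bound of Cor. 1(a).

## A Proofs

We use Chernoff bounds for counts determined by $x_0$ and the visit sequence without further comment. They apply because the indicators of being visited are negatively associated.

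### A.1 Proof of Lemma 1

Let $t_*\in\{T,n\}$, and let $r_j$ count the visits to $j$ up to step $t_*$. Condition on $x_0$ and the visit sequence. W.h.p. every cluster contains $cn$ vertices that are unvisited at $t_*$, and $(k+1)^{r_j}\le n$ for all $j$.

To *force* $j$ is to prescribe the outcomes of its $r_j$ visits and let the other vertices follow the algorithm. There are $(k+1)^{r_j}$ prescriptions, and one of them reproduces the true run.

(a) Under a fixed prescription for $j$, the run is independent of the entries between $j$ and the unvisited vertices. These entries add a sum of at least $cn$ independent nondegenerate variables to the difference of any two coordinates of $h_j$. By the Berry–Esseen theorem, each visit to $j$ is critical with probability $O(n^{-1/2})$.

In the true run, $j$ therefore has $O(r_j(k+1)^{r_j}n^{-1/2})$ critical visits in expectation. Since $r_j$ is binomial, $\mathbb E\,r_j(k+1)^{r_j}=O(t_*/n)$. The three expected counts are $O(\sqrt n)$, $O(T/\sqrt n)$ and $O(L^2)$. Markov's inequality gives (a).

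(b), (c) Force $i$, and reveal all entries outside row and column $i$. When another vertex $j$ is visited, first compute its field without $A_{ij}$. Read $A_{ij}$ only if two coordinates of this partial field differ by at most $1$. Otherwise the move does not depend on $A_{ij}$.

This procedure determines the forced run. Conditionally on everything read, the unread entries are independent and have their original laws. For a set $S$ determined by the run, Hoeffding's inequality bounds the sum of $\hat A_{ij}$ over unread $j\in S$ by $C\sqrt{|S|L}$, except with probability $n^{-6}$. Take a union bound over $i$, the prescriptions and the sets.

Under the prescription that reproduces the true run, $A_{ij}$ is read only if $j$ has a critical visit. Each read entry contributes at most $2$, so (a) bounds their total. Taking $t_*=T$ gives (b), and $t_*=n$ gives (c). ∎

### A.2 Proof of Lemma 2

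Condition on $x_0$ and the visit sequence. Reveal at the start all entries except those between $U\cap P$ and $R$. Reveal the entries between $i\in U\cap P$ and $R$ at the first visit to $i$. They do not affect the run before then.

Suppose $i\in V_a$ is first visited at step $s$. Then $w_i$ maximizes $\xi_i+\chi_i$, where
$$\xi_i=\sum_{j\in R}\hat A_{ij}e_{x_0(j)},\qquad \chi_i=\mu(JN(s-1))_a+\sum_{j\in U\cap P}\hat A_{ij}e_{x_{s-1}(j)}+O(1).$$
The vector $\chi_i$ is known before step $s$. The vector $\xi_i$ is independent of the past. Its coordinates are independent, with variances $\sigma^2(1+O(\sqrt{L/n}))$. By Berry–Esseen, the conditional mean of $e_{w_i}$ is $\Phi(\chi_i/\sigma)+O(\sqrt{L/n})$. By Lemma 1(b), this equals $\Phi((Jz(s-1))_a)+O(\delta_0)$, where $\delta_0=\sqrt{\tau\ell L/n}\asymp L^{3/2}n^{-1/4}$.

By definition,
$$N_a(t)=N_a(0)+\sum_i\big(e_{w_i}-e_{x_0(i)}\big)+X_a(t),$$
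where the sum runs over the vertices of $V_a$ visited by step $t$. W.h.p., uniformly in $t\le T$, each of the following is $O(\sqrt{\tau\ell L})=O(\sigma\delta_0)$:

- the martingale part of $\sum_ie_{w_i}$, by Azuma's inequality;
- the vector $\Pi\sum_ie_{x_0(i)}$;
- the difference between the number of terms and its mean $\sigma\theta(t)/\mu$.

Both $\theta(T)$ and the total variation of $z$ up to step $T$ are $O(\tau\ell/\sigma)=O(L^2)$. Since $F$ is Lipschitz, summation by parts turns the rescaled sum of conditional means into the stated integral. The total error is $O(L^2\delta_0)=O(L^4n^{-1/4})$.

Finally, $D_i(t)\ne0$ requires that $i$ is visited twice or that its first move differs from $w_i$. By Lemma 1(b), the latter requires two coordinates of $\xi_i+\chi_i$ to lie within $C\sqrt{TL}$ of each other. This has conditional probability $O(\sqrt{\tau L})$. The expected number of planted vertices of either kind is
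$$O\big(\tau\ell(\tau+\sqrt{\tau L})\big)=O\big(L^{7/2}\sqrt{n/\lambda}\big)=o(b),$$
and Markov's inequality finishes the proof. ∎

### A.3 Proof of Lemma 3

If $\ell\ge n^{5/6}$, then $b\le\kappa\sqrt\ell$ and Lemma 2 suffices. Assume $\ell<n^{5/6}$. By symmetry, we may fix $P$ and let its split into communities be uniformly random. We will show that the run reveals too little about this split for $X$ to favor any community.

**Step 1: independent noise for every planted visit.** Call $j\in V_0$ an *$m$-helper* if $x_0(j)=0$, it is visited exactly once in the first $T$ steps, and coordinate $m$ of $\sum_{l\in R}A_{jl}e_{x_0(l)}$ exceeds all others by $\sqrt n$. Since $\sqrt{TL}=o(\sqrt n)$, Lemma 1(b) shows that w.h.p. every $m$-helper moves to $S_m$ when visited.

Let step $s\le T$ visit $i\in P$, and let $s^-$ be the previous visit to $i$, if there is one. *Attach* to $(s,m)$ the following nonzero entries $A_{ij}$:

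- at a first visit, those with $j\in R\cap V_0$ and $x_0(j)=m$;
- at a later visit, those for which $j$ is an $m$-helper visited between $s^-$ and $s$.

Let $n_{s,m}$ be their number and $\zeta_{s,m}$ their sum. No entry is attached twice.

The *public data* consist of $P$, $x_0$, the visit sequence, all absolute values $|A_{ij}|$, and all unattached entries outside $P\times P$. They determine the helpers and which entries are attached. Given the public data, the split is still uniform. The attached entries are independent uniform signs, and are independent of the split and of the block $A_{P\times P}$.

We claim that w.h.p.
$$\min_{s,m}n_{s,m}\ge c\sqrt n/L^3,\qquad \sum_{s,m}1/n_{s,m}\le CL^4/\sqrt n. \tag{3}$$
There are $O(\tau\ell)$ first visits, and they have $n_{s,m}\ge cn$. For later visits, the expected number of pairs of visits to the same planted vertex at any given distance is at most $Tk\ell/n^2=O(L^2/\sqrt n)$. By Markov's inequality, w.h.p. all gaps $s-s^-$ exceed $\sqrt n/L^3$ and $\sum_s1/(s-s^-)\le L^4/\sqrt n$.

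Given the other steps, a step hits $P$ or a vertex used by another step with probability at most $k\ell/n+\tau=o(1)$. Hence w.h.p., in every interval of at least $\sqrt n/L^3$ steps, at least half the steps visit a vertex of $V_0$ that is visited only once. Given the visit sequence and $x_0$ on $R$, each such vertex $j$ is an $m$-helper with $A_{ij}\neq0$ independently with probability at least $c$. Thus w.h.p. $n_{s,m}\ge c(s-s^-)$ for all later visits, which proves Eq. 3.

**Step 2: an auxiliary run.** For a step $s$ visiting $i\in P$, let $h_s^P=\sum_{j\in P}A_{ij}e_{x_{s-1}(j)}$. Obtain $\bar h_s$ by rounding each coordinate of
$$\mu(2/k-1)\sum_{j\in P}e_{x_{s-1}(j)}$$
down to an integer with the same parity as that coordinate of $h_s^P$. Absolute values are public, so $\bar h_s$ is determined by the public data and $x_{s-1}$. The residual $v_s=h^P_s-\bar h_s$ has even coordinates.

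Fix $M$ with $\sqrt\ell\le M\le M_0:=\sqrt n/L^4$. The auxiliary run makes two changes. Helpers move to their clusters unconditionally. In the field of a planted vertex, $v_s$ is replaced by $\tilde v_s=v_s\mathbf 1[|v_s|\le M]$. Define
$$Y_s=\zeta_s+\delta_s,\qquad \delta_s=\tilde v_s-\tilde v_{s^-},$$
where $\tilde v_{s^-}=0$ at a first visit.

A helper is neutral until it is visited, so entries attached to later steps do not affect the current field. The field of $i$ at step $s$ is therefore the sum of the vectors $Y$ over its visits so far, plus a function of the public data and $x_{s-1}$. Vertices of $U\cap V_0$ other than helpers use only public entries. By induction, the auxiliary run and its vectors $D_i(t)$ are functions of the public data and $Y$ alone.

**Step 3: change of measure.** Condition on public data satisfying Eq. 3. Let $\mathcal E$ be the event that, at some step $t\le T$ of the auxiliary run, at most $b$ vectors $D_i(t)$ are nonzero and $|X^+(t)|>\kappa M$.

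Let $\varphi_r$ be the mass function of a sum of $r$ uniform signs. Let $\mathbb Q$ be the law under which the $Y_{s,m}$ are independent with laws $\varphi_{n_{s,m}}$, and independent of the split and $A_{P\times P}$. We have $X_a^+=\sum_{i\in P}(\mathbf 1[i\in V_a]-1/k)D_i$. Hoeffding's inequality for sampling without replacement [11] gives
$$\mathbb Q(\mathcal E)\le CT\exp(-c\kappa^2M^2/b)=CT\exp(-cL^6M^2/\sqrt n).$$

Under the true law, condition also on the split and $A_{P\times P}$. Then $\delta_s$ is a function of the earlier vectors $Y$, and $Y$ has mass function $\prod_{s,m}\varphi_{n_{s,m}}(Y_{s,m}-\delta_{s,m})$. Each $\delta_{s,m}$ is even, and $|\delta_{s,m}|\le2M=o(n_{s,m})$.

On the support of $\varphi_r$ within $[-3r/4,3r/4]$, the second differences of $\log\varphi_r$ are $O(1/r)$. For even $\delta$ with $|\delta|\le r/8$, summing over the support therefore gives
$$\sum_{|y|\le r/2}\frac{\varphi_r(y-\delta)^2}{\varphi_r(y)}\le e^{C\delta^2/r}\sum_y\varphi_r(y-2\delta)= e^{C\delta^2/r}.$$
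Apply this from the last step to the first. On the event that all $|Y_{s,m}|\le n_{s,m}/2$, the second moment of the likelihood ratio under $\mathbb Q$ is at most $\exp(CM^2L^4/\sqrt n)$, by Eq. 3. That event fails with true probability at most $n^{-2}$. By Cauchy–Schwarz, and since $M^2\ge\sqrt n$,
$$\mathbb P(\mathcal E)\le n^{-2}+\mathbb Q(\mathcal E)^{1/2}\exp(CM^2L^4/\sqrt n)=O(n^{-2}).$$

**Step 4: return to the true run.** Take a union bound over $M=2^j\sqrt\ell\le M_0$. W.h.p. the true and auxiliary runs agree as long as all $|v_s|\le M$. With Lemma 2, we obtain
$$|X^+(t)|\le C\kappa\max\Big(\sqrt\ell,\ \max_{s\le t}|v_s|\Big)$$
whenever the maximum is at most $M_0/2$. Otherwise the same bound follows from $|X^+|\le Cb\le C\kappa M_0$.

For $i\in V_a$, the definition of $\bar h_s$ gives
$$v_s=2\mu N_a^+(s-1)+\sum_{j\in P}\hat A_{ij}e_{x_{s-1}(j)}+O(1).$$
The sum is $O(\sqrt{\ell L})$, by Lemma 1(b) on $U\cap P$ and Hoeffding's inequality on $R\cap P$. A planted vertex is neutral only if it started neutral and is unvisited, or if it had a critical visit. Hence the row sums of $N^+$ are $O(\sqrt{\ell L})$. It follows that $|v_s|\le C(\sqrt{\ell L}+\sqrt n\,|z^+(s-1)|)$. ∎

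### A.4 Proof of Lemma 4

Along a solution, write $u=Jz$ and $p=\Phi(u)$. Let $\mathcal H\succeq0$ be the block-diagonal operator with blocks $\nabla^2\Psi(u_a)$, so that $DF=\mathcal HJ$. Put $\rho=\operatorname{tr}\mathcal H$ and $\mathcal I(\theta)=\int_0^\theta\rho$. A *corner* is a $0/1$ matrix with one $1$ in each row. We may restrict $y$ to a bounded set.

**Step 1: $\rho\ge c\,\mathrm{dist}(p,\text{corners})$.** Consider one row $u_a$, with largest coordinate $u_{am}$. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Psi(u_a)=\mathbb E\,g_{\arg\max(u_a+g)}=\big(\Psi(u_a)-u_{am}\big)+\sum_{m'\ne m}(u_{am}-u_{am'})p_{am'}.$$
Both terms are nonnegative. If all differences $u_{am}-u_{am'}$ are at least $1$, the second term is at least $1-p_{am}$. Otherwise the first is at least $c$.

**Step 2: volume grows at rate at least $\rho$.** For two solutions, convexity of $\Psi$ gives
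$$\frac{d}{d\theta}Q(z-\tilde z)=2\langle u-\tilde u,\Phi(u)-\Phi(\tilde u)\rangle\ge0. \tag{4}$$
The same holds for tangent vectors. So the image of $\Gamma$ under the flow stays spacelike, and $Q$ is a Riemannian metric on it. The image projects injectively to $\mathcal Z^+$, and $Q(Z)\le2|Z^+|^2$. Its volume inside any ball of radius $r$ is therefore at most $Cr^d$.

Let $f_1,\dots,f_d$ be a $Q$-orthonormal basis of a tangent space. The form $Q$ has no positive definite subspace of dimension $d+1$ in $\mathcal Z$, so it is nonpositive on the $Q$-orthogonal complement of this basis. Thus $Q(Z)\le\sum_i\langle Jf_i,Z\rangle^2$ for all $Z\in\mathcal Z$. Equivalently, $\sum_i(Jf_i)(Jf_i)^\top\succeq J$. The logarithm of the volume element grows at rate
$$\sum_i\langle Jf_i,\mathcal HJf_i\rangle\ge\operatorname{tr}(\mathcal HJ)=\rho,$$
where we used $J_{aa}=1$.

Let $\mathrm{vol}$ be the initial volume, viewed as a measure in $y$. It has the same null sets as Lebesgue measure. For every $\theta$ and every ball of radius $r$, we have shown that
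$$\mathrm{vol}\{y:\ \mathcal I(\theta)\ge l,\ z(\theta)\text{ lies in the ball}\}\le Cr^de^{-l}. \tag{5}$$
Since $|z(\theta)|\le C(1+\theta)$, the Borel–Cantelli lemma shows that for almost every $y$, $\mathcal I(\theta)\le\sqrt\theta$ at all large integers $\theta$. By Step 1, some corner $p^*$ is then a limit point of $p$.

**Step 3: such a corner is the limit.** We adapt the Lyapunov argument of Losert and Akin [15]. Since $p'=\mathcal HJp$, the value $Q(p)$ is nondecreasing, and so $Q(p)\le Q(p^*)$ at all times. Let $m_a$ be the position of the $1$ in row $a$ of $p^*$. For $m\neq m_a$, define the *margins* $\Delta_{am}$ and integers $c_{am}$ by
$$\Delta_{am}=u_{am_a}-u_{am},\qquad c_{am}=(Jp^*)_{am_a}-(Jp^*)_{am}.$$
Then $\Delta_{am}'=c_{am}+O(|p-p^*|)$, and $p_{am}\le e^{-\Delta_{am}^2/4}$ when $\Delta_{am}\ge0$.

Let $B=\sum_a\Psi(u_a)-\langle p^*,u\rangle\ge0$. The conditions $B\to0$, $p\to p^*$ and $\min\Delta_{am}\to\infty$ are equivalent. Moreover,
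$$B'=\langle p-p^*,Jp\rangle=Q(p)-Q(p^*)-\langle p-p^*,Jp^*\rangle\le\sum_{c_{am}>0}c_{am}p_{am}.$$
While $B$ is below a small constant, each margin in the last sum grows at rate at least $1/2$. Starting from a time when all margins exceed $K$, the total increase of $B$ is thus at most $C\int_0^\infty e^{-(K+s/2)^2/4}ds$. Since $p^*$ is a limit point, we can take $K$ arbitrarily large. Hence $B\to0$ and $p\to p^*$.

**Step 4: the corner is a permutation matrix.** Fix a corner $p^*$ and an integer $\theta_0$. Consider those $y$ for which $p^*$ is the nearest corner to $p$ at all times after $\theta_0$. By Step 1,
$$|z(\theta)-\theta\Pi p^*|\le C(1+\theta_0+\mathcal I(\theta)).$$
By Eq. 5, those with $\mathcal I(\theta)\in[l,l+1)$ have volume at most $C(2+\theta_0+l)^de^{-l}$, uniformly in $\theta$. Sum over $l\ge l_0$, let $\theta\to\infty$, and then let $l_0\to\infty$. This shows that $\mathcal I(\infty)<\infty$ for almost all such $y$.

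For these $y$ we have $\Delta_{am}=c_{am}\theta+O(1)$. If $p\to p^*$, all margins tend to infinity, so all $c_{am}$ are positive. Suppose $p^*$ is not a permutation matrix. Then some column $m$ is zero and some column $m_a$ has $j\ge2$ ones. This gives $c_{am}=2-j\le0$, a contradiction. ∎

### A.5 Proof of Theorem 1

It suffices to consider subsequences along which $\ell/n$ converges. Let $\varepsilon=\mu\sqrt\ell/\sigma\asymp\lambda^{1/2}n^{-1/4}$. By the central limit theorem, $z(0)/\varepsilon$ converges in law to a nondegenerate Gaussian on $\mathcal Z$. Since $\lambda\ge L^{30}$, Lemmas 2 and 3 give, w.h.p. for $\theta\le\theta(T)$,
$$z(\theta)=z(0)+\int_0^\theta F(z)+E(\theta),\qquad |E|\le L^{-10},\qquad |E^+(\theta)|\le\frac C{L^2}\Big(\varepsilon+\sup_{\theta'<\theta}|z^+(\theta')|\Big). \tag{6}$$

**Step 1: leaving the origin.** We find a time $\theta_1=O(L)$ such that $z(\theta_1)$ converges in law to a point that is almost surely good.

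If $\ell/n$ has a positive limit, take $\theta_1=0$. Every map $y\mapsto y+Z^-$ is spacelike. By Lemma 4 and Fubini's theorem, almost every point of $\mathcal Z$ is good.

Now let $\ell/n\to0$. By symmetry, $DF(0)=(\gamma/2)J$ for some $\gamma>0$. It has eigenvalue $\gamma$ on $\mathcal Z^+$ and a nonpositive eigenvalue on the orthogonal complement. By the unstable manifold theorem [18], there is a smooth invariant manifold tangent to $\mathcal Z^+$ at $0$. Sternberg's theorem [20] says that a smooth flow near a source with nonresonant eigenvalues is smoothly conjugate to its linearization. Equal eigenvalues are nonresonant. Extending the conjugacy by the flow, we obtain a smooth $\Gamma:\mathcal Z^+\to\mathcal Z$ such that $\Gamma(y)=y+O(|y|^2)$ near $0$ and $\theta\mapsto\Gamma(e^{\gamma\theta}y)$ solves $z'=F(z)$. This map is spacelike near $0$, and hence everywhere by Eq. 4.

Put $y=z^+(0)/\varepsilon$ and $\theta_1=\gamma^{-1}\log(1/\varepsilon)$. By Lemma 4, it is enough to show that $z(\theta_1)-\Gamma(y)\to0$ in probability. We may assume $|z(0)|\le K\varepsilon$ for a large constant $K$, on which the constants below may depend.

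Fix a small $\delta>0$, and define $\theta_\delta$ by $\varepsilon e^{\gamma\theta_\delta}=\delta$. Suppose that, before some time $\theta\le\theta_\delta$,
$$|z^+(\theta')|\le(K+1)\varepsilon e^{\gamma\theta'},\qquad |z^-(\theta')|\le(K+3)(\varepsilon e^{\gamma\theta'}+L^{-10}).$$
Then $\int_0^\theta|z|\le C\delta+o(1)$. The component $F^+$ vanishes when $z^+=0$, so $F^+(z)=\gamma z^++O(|z^+||z|)$. Variation of constants in Eq. 6 gives
$$|z^+(\theta)-\varepsilon e^{\gamma\theta}y|\le C\varepsilon e^{\gamma\theta}\Big(\frac{1+\theta}{L^2}+\int_0^\theta|z|\Big)\le(C\delta+o(1))\,\varepsilon e^{\gamma\theta},$$
$$|z^-(\theta)|\le K\varepsilon+2L^{-10}+C\int_0^\theta|z|^2\le K\varepsilon+2L^{-10}+(C\delta+o(1))(\varepsilon e^{\gamma\theta}+L^{-10}).$$
For small $\delta$ these improve the assumed bounds, which therefore hold up to $\theta_\delta$. In particular, $z(\theta_\delta)=\Gamma(\delta y)+O(\delta^2)+o(1)$.

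On $[\theta_\delta,\theta_1]$, compare $z$ with the solution $\Gamma(\varepsilon e^{\gamma\theta}y)$. The integral of the norm of this solution is $O(1)$, uniformly in $\delta$. Also, $\langle w,DF(z)w\rangle\le(\gamma+C|z|)|w|^2$. While the difference is at most $\sqrt\delta$, Gronwall's inequality therefore bounds its amplification by $O(1/\delta)$. The difference thus stays $O(\delta)+o(1)$ up to $\theta_1$. Letting $\delta\to0$ completes this step.

**Step 2: separating the communities.** From a good point, all margins relative to some permutation matrix $p^*$ tend to infinity. Fix a large constant $K_0$. By Step 1, Eq. 6 and continuous dependence on initial conditions, with probability arbitrarily close to one all margins of the run exceed $K_0$ at some time $\theta_1+O(1)$.

For a permutation matrix, every $c_{am}$ equals $2$. By Eq. 6, the margins then grow at rate at least $1$, up to an additive $o(1)$. Hence $|\Phi(Jz)-p^*|$ decays exponentially, and $z(\theta)=\theta\Pi p^*+O(L)$. Recall that $\theta(T)\sim\mu\tau\ell/\sigma\asymp L^2$. After renaming the clusters, w.h.p.
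$$\Pi N_a(T)=\tau\ell\,\Pi e_a+o(\tau\ell)\qquad\text{for all }a\in[k].$$

**Step 3: exact recovery.** Call a visit to a vertex of $V_a$ *correct* if it leaves the vertex in position $a$, for $a=0,\dots,k$. Let $\psi(t)=1-(1-\tau)(1-1/n)^{t-T}$, so that $\psi\ell\ge L^2\sqrt n$ for $t\ge T$. The visits after step $T$ are independent of $x_T$. So w.h.p., for every $t\le3nL$ such that all planted visits in $(T,t]$ were correct,
$$\Pi N_a(t)=\psi\ell\,\Pi e_a+o(\psi\ell).$$

Apply Lemma 1(c) to the clusters of $x_t$ for $t\le n$. Apply it also to the clusters that would arise at times $n<t\le3nL$ if all visits after step $n$ were correct, under each of the $k!$ renamings. At each such state for which the last display holds, Eq. 1 gives
$$G_{i,m}=\tfrac{4k}{k-1}\mu\psi\ell\,\big(\mathbf 1[m=a]-\tfrac1k\big)+o(\psi\ell)-\pi_{i,m}\qquad(i\in V_a,\ a\in[k]),$$
$$G_{i,m}=O(\sqrt{nL})-\pi_{i,m}\qquad(i\in V_0),$$
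where $\pi_{i,m}$ is the penalty term.

Up to step $n$ the penalty is zero, so by induction all planted visits in $(T,n]$ are correct.

At step $n$, each cluster has at least $cn$ vertices. Let $\alpha_t=(1-1/n)^{t-n}$. W.h.p., if all later visits are correct, then $|S_m|\ge c(\alpha_tn+\ell)$ and $\nu\le C(\alpha_tn+\ell)$ at every step $t\le 3nL$. By Eq. 2,
$$c\sqrt n\,L\le\pi_{i,m}\le3\sqrt n\,L.$$
This is much larger than $\sqrt{nL}$ and much smaller than $\psi\ell$. So every vertex strictly prefers its correct position, and by induction all visits after step $n$ are correct.

W.h.p. every vertex is visited between steps $n$ and $3nL$. The clustering is then planted, and the same strict preferences keep it fixed. There are at most $n$ moves up to step $n$, and at most one per vertex afterwards. ∎

### A.6 Proof of Proposition 1

We randomize signs, as in the reductions of [5]. Encode edges by $+1$ and non-edges by $-1$. Independently for each pair, keep the entry with probability $2/5$, replace it by $0$ with probability $1/5$, and otherwise replace it by a uniform sign. Clique entries now have the within-community law, and all other entries have the neutral law.

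Multiply entry $ij$ by $s_is_j$, for independent uniform signs $s_i$. With probability $\Omega(\ell^{-1/2})$ these signs split the clique evenly. Conditionally on this, the result is an m-SSBM whose planted vertices are the clique. Repeat the construction $n$ times, and test each non-neutral set returned by the algorithm. W.h.p. some repetition has an even split, and the algorithm succeeds on the first such repetition. ∎

### A.7 Proof of Theorem 2

(a) Consider a planted clustering. If $\beta\le\ell^{-1/2}$, the penalty term in Eq. 1 is at most $3\sqrt\ell$. By the central limit theorem, each vertex of $V_0$ has a positive gain with probability at least $c$, independently of the others. If $\beta\ge3$, the gain of a planted vertex for its own cluster is at most $4\ell-2-3(2\ell-1)<0$.

(b) Put $\nu_0=\lceil L^2/\beta^2\rceil$ and $\omega=1/(\beta L^2)$. The hypotheses give $\ell/n\le\beta/L^8$ and $\nu_0=o(n)$.

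**Step 1: the clusters empty.** Consider the state in which all visited vertices are neutral and the $r\ge\nu_0$ unvisited vertices have their initial positions. It is independent of $A$. W.h.p., for all such $r$, each cluster has at least $cr$ vertices, and $O(r\ell/n+L)=o(\beta r)$ unvisited vertices are planted. All fields are then $o(\beta r)+O(\sqrt{rL})=o(\beta r)$ w.h.p., so the gain of every cluster is negative.

By induction, the run follows these states up to $t_0$. W.h.p. none of them is planted, since the last one still has a non-neutral vertex of $V_0$. We now study the run started from that last state. This state is independent of $A$, and its law is invariant under permutations of $V$.

**Step 2: the clusters stay small.** Call a state *small* if $\nu\le C_1\nu_0$ and at most $\omega$ planted vertices are non-neutral. By Hoeffding's inequality and a union bound, w.h.p. $\hat A$ contributes $O(\nu^{3/2}\sqrt L)$ to the objective of every clustering.

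If the starting state has at most $\omega$ non-neutral planted vertices, its objective is at least $-C\beta\nu_0^2$. Any state with at most $\omega$ such vertices has objective at most $C\nu^{3/2}\sqrt L+\omega^2-\beta\nu^2/k$. The objective never decreases. For a large constant $C_1$, the run can therefore fail to be small only by having more than $\omega$ non-neutral planted vertices.

**Step 3: planted vertices have little advantage.** Fix a small state $x$ with $x(i)=0$. Let $q(x)$ be the probability that $i$ enters a cluster if its row is drawn afresh from the neutral law. We claim that for a fresh planted row this probability is at most $Cq(x)+kn^{-10}$.

If no planted vertex is non-neutral, the two probabilities are equal. Otherwise $\omega\ge1$, so $\beta\le L^{-2}$. Couple the rows so that the gains differ by at most $4\omega$. For the neutral row, write $G_{i,m}=W-\pi$, where $0<\pi\le3\beta\nu$. Here $W$ is a sum of $\nu$ independent bounded symmetric variables, and has variance $\Theta(\nu)$.

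If $\nu\le c/\beta^2$ for a small $c$, the Paley–Zygmund inequality bounds $q(x)$ below by a constant, and the claim follows. Otherwise $\nu\ge cL^4$ and $\omega=O(\sqrt\nu/L^2)$. If $\pi\ge C\sqrt{\nu L}$, then $\mathbb P(W>\pi-4\omega)\le n^{-10}$. In the remaining case we use Cramér's theorem [17, Ch. VIII]: at $o(\nu^{1/6})$ standard deviations, the tail of such a sum is asymptotic to the Gaussian tail. It gives $\mathbb P(W>\pi-4\omega)\sim\mathbb P(W>\pi)$. Summing over $m$ proves the claim.

**Step 4: counting entries.** Fix $i\in P$. Let $\mathcal J$ be the event that $i$ starts neutral and enters a cluster within $Hn$ steps, with all earlier states small. Let $\mathbb P'$ denote the model in which $i$ is reassigned to $V_0$.

Consider the run in which $i$ is held neutral. On the event that $i$ starts neutral, it agrees with the true run until $i$ enters. It is independent of row $i$, and it has the same law under $\mathbb P$ and $\mathbb P'$. Except with probability $n^{-3}$, it visits $i$ at most $CH$ times. Let $q_{\max}$ be the largest value of $q$ at these visits while the run remains small. Set $q_{\max}=0$ if there is no such visit or if $i$ starts non-neutral. Step 3 gives
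$$\mathbb P(\mathcal J)\le CH\,\mathbb Eq_{\max}+O(n^{-3})\le CH\,\mathbb P'(\mathcal J)+O(n^{-3}).$$

While a run remains small, it makes at most $C_1\nu_0H$ visits to non-neutral vertices in expectation. The number of entries exceeds the number of exits by at most $C_1\nu_0+1$. The expected number of entries is therefore $O(\nu_0H)$. Under $\mathbb P'$, the vertices of $V_0$ are exchangeable and number at least $n/2$, so $\mathbb P'(\mathcal J)=O(\nu_0H/n)$.

The expected number of planted vertices that start non-neutral, or enter while the run is small, is thus
$$O(\ell\nu_0H^2/n)=O\big(1/(\beta L^4)\big)=O(\omega/L^2).$$
By Markov's inequality, w.h.p. this number is at most $\omega$. By Step 2, the run then remains small for all $Hn$ steps. Since $\omega<\ell$, none of these states is planted. ∎

### A.8 Proof of Corollary 1

(a) If $\beta\notin[\ell^{-1/2},3]$, use Thm. 2(a). Otherwise use Thm. 2(b) with $H=n^{1/2}\ell^{-3/4}L^{-3}\ge L^{3/2}$.

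(b) Apply the proof of Thm. 2(b) with $H=L^6$. W.h.p., for $nL^6$ steps after $t_0$, we have $\nu=O(L^2)$ and no planted vertex is non-neutral. The objective is then $O(L^4)$ in absolute value. Since $\beta$ is a rational constant, each move increases it by at least a constant, so there are $O(L^4)$ moves. Split these steps into blocks of length $\lceil3nL\rceil$. W.h.p. every full block visits every vertex. There are $\Theta(L^5)$ blocks, so one of them contains no move, and the run has reached a local maximum. ∎
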